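# Optimal rates for measuring deviations from spherical symmetry in time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Dette measure the deviation of a $p$-dimensional distribution from spherical symmetry by a squared $L^2$-distance $\mathcal M^2$ and develop inference for independent observations. We determine how accurately $\mathcal M^2$ can be estimated from a stationary time series, for every dimension $p$, every Sobolev smoothness $s$, and strong mixing coefficients $\alpha(r)\le r^{-a}$ with any $a>1$. Up to a logarithmic factor in two cases, the minimax rate is $n^{-1/\kappa}$, where
$$
\kappa=\max\Big\{2,\ \ \frac12+\frac1{a\wedge2}+\frac p{4s},\ \ \frac{1+2a}{1+3a+a^2}\Big(1+\frac p{2s}\Big)\Big\}.
$$
Under $\beta$-mixing the last term is absent. Consequently, the two mixing conditions give the same exponent for all $p$ and $s$ if and only if $a$ is at least the golden ratio. The same rates govern tests for approximate sphericity and the estimation of the integrated squared density. We assume neither moments nor joint densities.

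## 1 Introduction

Spherical symmetry underlies many procedures in multivariate analysis and risk management, and numerous tests of this assumption are available, see Baringhaus (1991), Koltchinskii and Li (1998) and Henze et al. (2014) among others. Bai and Dette (2025) argue that one should instead quantify the deviation from symmetry. They introduce a minimum distance $\mathcal M^2$ and construct confidence intervals and tests for hypotheses such as $\mathcal M^2\ge\Delta$. Their theorems concern independent data, and their intervals require a dimension that is small relative to the smoothness. Their application is a series of exchange rates, and they indicate, without proof, an extension under suitable mixing conditions. This raises the question of how accurately approximate sphericity can be verified from a time series by any method.

The quantity $\mathcal M^2$ is a quadratic functional of a density. For independent data such functionals have the minimax rate $n^{-1/2}\vee n^{-4s/(4s+p)}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Laurent, 1996; Giné and Nickl, 2008). Much less is known under dependence. Ahmad (1979) proves consistency under strong mixing. Källberg and Seleznjev (2013) and Källberg et al. (2014) treat $m$-dependent sequences. Sang et al. (2018) recover the independent rate for short memory linear processes and point out the lack of a general theory. In related work, Ghoshal and Shao (2026) study kernel embedding tests under strong mixing, and Deb and Mukherjee (2024) show that sufficiently complex learning problems keep their independent rates under slow $\beta$-mixing.

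In this paper we find the minimax exponent for all $p$, all $s$ and all summable polynomial mixing rates $r^{-a}$, under both $\alpha$-mixing and $\beta$-mixing. Dependence has two distinct effects. The first is due to runs of repeated observations. It occurs for $a<2$ under either condition. The second is due to rare, partial repetitions of a stretch of the distant past. It occurs only under $\alpha$-mixing, and only if $a<(1+\sqrt5)/2$. In this range it determines the rate in all sufficiently large dimensions. Finding the exact exponent of the second effect is our main contribution.

In Section 2 we define the model and the estimator. Section 3 contains the matching upper and lower bounds. Under $\alpha$-mixing, distant blocks need not be close to independent in total variation, and we obtain the upper bound by an induction over block lengths. The lower bound uses a strongly mixing process whose dependence cancels the evidence against sphericity. In Section 4 we deduce pivotal inference in the root-$n$ range. All proofs are given in the appendix.

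## 2 The model and the estimator

Let $(Y_t)_{t\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^p$, $p\ge2$, of which $Y_1,\dots,Y_n$ are observed. Let $f$ be the density of $(\|Y_0\|,Y_0/\|Y_0\|)$ with respect to $\mathrm du\,\omega_{p-1}(\mathrm dv)$ on $\mathbb R^+\times\mathbb S^{p-1}$, where $\omega_{p-1}(\mathrm dv)$ is the area element and $\omega_{p-1}$ the total area. We identify a point $y$ with its polar coordinates $(u,v)$. By Proposition 2.1 of Bai and Dette (2025), the squared $L^2$-distance from $f$ to the spherical densities is
$$
\mathcal M^2=\|f-\bar f\|_2^2,\qquad \bar f(u)=\omega_{p-1}^{-1}\int f(u,v)\,\omega_{p-1}(\mathrm dv).\tag{2.1}
$$

We parametrize the sphere by radial projection of the $2p$ faces of $[-1,1]^p$. For $s>0$, let $\|f\|_{H^s}$ be the sum of the $L^2$-Sobolev norms of order $s$ of $f$ in the resulting charts $\mathbb R^+\times(-1,1)^{p-1}$.

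The coefficient $\alpha(r)$ is the supremum of $|\mathbb P(E_1\cap E_2)-\mathbb P(E_1)\mathbb P(E_2)|$ over $E_1\in\sigma(Y_t:t\le0)$ and $E_2\in\sigma(Y_t:t\ge r)$. The coefficient $\beta(r)\ge\alpha(r)$ is the total variation distance between the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge r}$ and the product of their laws.

Fix $a>1$, $s>0$ and $R>0$. Let $\mathcal P_\alpha$ be the class of stationary laws with
$$
\|f\|_\infty+\|f\|_{H^s}\le R,\qquad \alpha(r)\le r^{-a}\quad(r\ge1).
$$
Define $\mathcal P_\beta\subset\mathcal P_\alpha$ in the same way with $\beta(r)$.

Let $1/h$ be an integer. Divide $\mathbb R^+$ into intervals of length $h$, and divide each face into cubes of side $h$. Let $K_h$ and $L_h$ be the kernels of the orthogonal projections of $L^2(\mathbb R^+)$ and $L^2(\mathbb S^{p-1})$ onto the corresponding piecewise polynomials of degree less than $s$. For index sets $A,B$ put
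$$
H_h(y,y')=K_h(u,u')\{L_h(v,v')-\omega_{p-1}^{-1}\},\qquad
\hat H(A,B)=\frac1{|A||B|}\sum_{i\in A}\sum_{j\in B}H_h(Y_i,Y_j).
$$
With $N=\lfloor n/3\rfloor$, our estimator is
$$
\hat{\mathcal M}_n^2=\hat H(\{1,\dots,N\},\{2N+1,\dots,3N\}).\tag{2.2}
$$
As in Källberg and Seleznjev (2013), pairs that are close in time are omitted. If $\mathbb P(Y_t=Y_{t+1})>0$, such pairs contribute a bias of order $1/(nh^p)$ to the complete $U$-statistic.

## 3 Minimax rates and their statistical consequences

### 3.1 Upper and lower bounds

Define
$$
\vartheta=\frac{1+3a+a^2}{1+2a},\qquad \kappa_*=\frac1\vartheta\Big(1+\frac p{2s}\Big),
$$
$$
\kappa_\beta=\max\Big\{2,\ \frac12+\frac1{a\wedge2}+\frac p{4s}\Big\},\qquad \kappa_\alpha=\max\{\kappa_\beta,\kappa_*\}.
$$
In the next two theorems, $(\mathcal P,\kappa)$ is either $(\mathcal P_\alpha,\kappa_\alpha)$ or $(\mathcal P_\beta,\kappa_\beta)$, and $r_n=n^{-1/\kappa}$.

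**Theorem 3.1.** *Let $h\asymp r_n^{1/(2s)}$. There is a constant $c_1\ge0$ such that*
$$
\lim_{y\to\infty}\limsup_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P}\mathbb P\big(|\hat{\mathcal M}_n^2-\mathcal M^2|>y\,r_n(\log n)^{c_1}\big)=0 .
$$
*One can take $c_1=0$, except possibly if $a=2$, or if $\mathcal P=\mathcal P_\alpha$ and $\kappa_*\ge\kappa_\beta$.*

Call a density $f_0$ a *baseline* if it is smooth and compactly supported, equals a positive constant on $[1,2]\times\mathbb S^{p-1}$, and satisfies $\|f_0\|_\infty+\|f_0\|_{H^s}<R$. We take $R$ so large that spherical and non-spherical baselines exist.

**Theorem 3.2.** *Let $\Delta$ be the value of $\mathcal M^2$ at a baseline, where we require $\Delta>0$ if $\kappa=2$. For every $\eta>0$ there is a $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\psi_n}\Big\{\sup_{\mathbb P\in\mathcal P:\ \mathcal M^2=\Delta}\mathbb P(\psi_n=1)+\sup_{\mathbb P\in\mathcal P:\ \mathcal M^2\ge\Delta+cr_n}\mathbb P(\psi_n=0)\Big\}\ge1-\eta ,
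$$
*where the infimum is over all tests based on $Y_1,\dots,Y_n$. In particular, with the infimum taken over all estimators,*
$$
\liminf_{n\to\infty}\ \inf_{\tilde{\mathcal M}_n^2}\ \sup_{\mathbb P\in\mathcal P}\mathbb P\big(|\tilde{\mathcal M}_n^2-\mathcal M^2|\ge cr_n/2\big)\ge\frac{1-\eta}2 .
$$

### 3.2 Some consequences

Since $\vartheta\ge2$ is equivalent to $a^2\ge a+1$, a comparison of the exponents gives the following result.

**Corollary 3.1.** *The minimax exponents over $\mathcal P_\alpha$ and $\mathcal P_\beta$ agree for all $p$ and $s$ if and only if $a\ge(1+\sqrt5)/2$. For smaller $a$, the rate over $\mathcal P_\alpha$ is polynomially slower exactly when*
$$
\frac ps>\frac{2(a^3+a^2+5a+2)}{a(1+a-a^2)} .
$$

The right-hand side decreases to $18$ as $a\downarrow1$, so the separation concerns high dimensions or rough densities. Accuracy $\delta$ requires about $\delta^{-\kappa}$ observations, and $\kappa_\alpha-\kappa_\beta$ grows linearly with $p$ in this regime.

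The theorems also give the resolution of tests for approximate sphericity. For large $y$, rejecting $\mathcal M^2\ge\Delta$ whenever $\hat{\mathcal M}_n^2<\Delta-yr_n(\log n)^{c_1}$ keeps a given asymptotic level uniformly over $\mathcal P$. This test detects alternatives at twice that distance from $\Delta$. By Theorem 3.2, no test resolves distances $o(r_n)$.

**Remark 3.1.** The proofs are guided by the following picture. The estimator essentially counts pairs of observations in a common cell. Suppose that, occasionally, a window of length $k$ repeats a fraction $\theta$ of the cells visited in a distant earlier window. The process compensates for these bursts by avoiding repetitions at all other times. A sample without a burst then has a deficit of order $\theta k$ in its count.

The mixing condition requires $\theta k/n\lesssim k^{-a}$ at lags below $k$. At larger lags the first order effect cancels, and only $\theta^2k/n\lesssim n^{-a}$ is required. The largest possible deficit is therefore $n^{2-\vartheta}$. It diverges exactly when $a$ is below the golden ratio.

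**Remark 3.2.** The rates also hold for $\int f^2$, where $f$ is a marginal density on $\mathbb R^p$, $p\ge1$. In the proofs one uses cubes as cells, omits $\bar f$, and takes a baseline that is constant on a cube. We do not determine the optimal logarithmic factors in the two exceptional cases of Theorem 3.1, and we do not treat $a\le1$.

## 4 Pivotal inference

In the interior of the root-$n$ range, the self-normalization used by Bai and Dette (2025), see also Shao (2015), can be applied to our statistic. Take $m=\lceil\log n\rceil$ consecutive blocks $B_1,\dots,B_m$ of length $\lfloor n/m\rfloor$, and let $h\asymp n^{-1/(4s)}/\log n$. This choice does not involve $a$. For $3\le j\le m$ put
$$
\hat{\mathcal M}^2_{n,j}=\frac1{(j-1)(j-2)}\sum_{l,l'\le j,\ |l-l'|\ge2}\hat H(B_l,B_{l'}),\qquad
\hat V_n=\frac1m\sum_{j=3}^m\frac jm\big|\hat{\mathcal M}^2_{n,j}-\hat{\mathcal M}^2_{n,m}\big| .
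$$

**Corollary 4.1.** *Let $\mathbb P\in\mathcal P_\alpha$ and $p<s\{6-4/(a\wedge2)\}$. If $(f-\bar f)(Y_t)$ has positive long-run variance, then*
$$
\frac{\hat{\mathcal M}^2_{n,m}-\mathcal M^2}{\hat V_n}\ \stackrel d\longrightarrow\ \frac{\mathbb B(1)}{\int_0^1|\mathbb B(t)-t\mathbb B(1)|\,\mathrm dt},
$$
*where $\mathbb B$ is a standard Brownian motion.*

## Appendix A. Preliminary technical results

The letter $C$ denotes constants that depend only on fixed parameters. Stochastic orders are uniform over the processes considered. We set $\alpha(0)=1$ and use two known inequalities for random elements of a separable Hilbert space.

First, if $\xi$ and $\xi'$ are bounded and are functions of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge r}$, respectively, then
$$
|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le10\,\alpha(r)\,\operatorname{ess\,sup}\|\xi\|\,\operatorname{ess\,sup}\|\xi'\| .\tag{A.1}
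$$
This is due to Dehling and Philipp (1982) and follows from Grothendieck's inequality.

Second, if $(d_j)$ is integrable and adapted to $(\mathcal F_j)$, then
$$
\mathbb E\max_m\Big\|\sum_{j\le m}d_j\Big\|\le C\,\mathbb E\Big(\sum_j\|d_j\|^2\Big)^{1/2}+C\sum_j\mathbb E\big\|\mathbb E[d_j\mid\mathcal F_{j-1}]\big\| .\tag{A.2}
$$
This is the inequality of Davis (1970), applied to the martingale part. See Kallenberg and Sztencel (1991) for the passage to Hilbert spaces.

### A.1 A bilinear statistic under strong mixing

Let $(Y_t)$ be stationary with $\alpha(r)\le r^{-a}$, $a>1$. Partition its state space into countably many cells, each of probability at most $\varepsilon$, and let $c_t$ be the cell of $Y_t$. Let $(e_c)$ be the unit vectors of $\ell^2$, and let $\phi$ be measurable with $|\phi|\le1$. Define
$$
\Phi_t=\phi(Y_t)e_{c_t},\qquad Z_I=\sum_{t\in I}(\Phi_t-\mathbb E\Phi_t),\qquad Q_I=\sum_{t\in I}e_{c_t}.
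$$
Let $A$ and $B$ be intervals of length $N$ with $\min B-\max A\ge N$, and put $T=\langle Z_A,Z_B\rangle$. Assume $\nu:=N^2\varepsilon\ge1$, and set
$$
\lambda(\nu)=\begin{cases}\nu^{2/(2+a)},&a<2,\\ \{\nu\log(e\nu)\}^{1/2},&a=2,\\ \nu^{1/2},&a>2.\end{cases}
$$

**Proposition A.1.** *Let $\Lambda\ge\lambda(\nu)$ and $y\ge1$.*

*(i) If $\beta(r)\le r^{-a}$ for all $r$, then $\mathbb P(|T|>y\Lambda)\le Cy^{-1/2}+N^{-a}$.*

*(ii) If $\Lambda\ge N^{1-a/2}$, then $\mathbb P(|T|>y\Lambda)\le Cy^{-1/2}$.*

*(iii) If $a<2$ and $\Lambda\ge N^{2-\vartheta}$, then $T=O_{\mathbb P}(\Lambda\log^CN)$. If, moreover, $\Lambda\ge N^{2-\vartheta+\zeta}$ for a fixed $\zeta>0$, then $T=O_{\mathbb P}(\Lambda)$.*

**Proof of (i) and (ii).** Put $\mu=\lceil\Lambda^{1/2}\rceil$. The definition of $\lambda$ gives
$$
\nu\mu^{-a}\le\Lambda,\qquad \nu\sum_{r=1}^\mu r^{1-a}\le C\Lambda^2.\tag{A.3}
$$
Let $\Gamma_r$ be the cross-covariance matrix of $\Phi_0$ and $\Phi_r$. We have $\|\Gamma_r\|_{\rm op}\le\varepsilon$, and (A.1) gives $|\langle G,\Gamma_r\rangle_{\rm HS}|\le10\alpha(|r|)\|G\|_{\rm op}$ for every bounded operator $G$. Hence
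$$
|\langle\Gamma_r,\Gamma_{r'}\rangle_{\rm HS}|\le10\varepsilon\,\alpha(|r|\vee|r'|),\qquad \sum_c|\Gamma_r(c,c)|\le10\alpha(|r|).\tag{A.4}
$$
In particular, $\mathbb E\|Z_I\|^2\le C|I|$.

Call a cell $c$ *sticky* if $\sum_{r>\mu}|\Gamma_r(c,c)|>\mu\varepsilon$, either for the given $\phi$ or for $\phi\equiv1$. By (A.4), there are at most $C\mu^{-a}/\varepsilon$ sticky cells, so their total probability is at most $C\mu^{-a}$. A superscript $\circ$ means that the sticky coordinates are set to zero.

For an interval $I$, the covariance matrix $\Sigma_I$ of $Z_I^\circ$ has diagonal entries at most $5|I|\mu\varepsilon$. Since $\Phi_t$ has at most one nonzero coordinate, $\|\Sigma_I^{1/2}\Phi_t\|^2\le5|I|\mu\varepsilon$. Thus (A.1) gives
$$
|\langle\Sigma_I,\Gamma_r\rangle_{\rm HS}|\le C|I|\mu\varepsilon\,\alpha(|r|).
$$
We use this bound for $|r|>\mu$. For $|r|\le\mu$ we use (A.4), applied to $\Phi_t^\circ$. Together with (A.3) this yields
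$$
\|\Sigma_I\|_{\rm HS}^2\le C|I|^2\varepsilon\Big\{\sum_{|r|\le\mu}\sum_{r'\in\mathbb Z}\alpha(|r|\vee|r'|)+\mu\sum_{r>\mu}\alpha(r)\Big\}\le C\Big(\frac{|I|\Lambda}N\Big)^2.\tag{A.5}
$$
The same bound holds for the covariance matrix of $Q_I^\circ$.

Next, let $\xi,\xi'$ be random vectors with nonnegative coordinates, determined by a past and a future that are at least $N/2$ apart. Suppose that
$$
\mathbb E\|\xi\|^2+\mathbb E\|\xi'\|^2\le CN,\qquad\|\mathbb E\xi\|_1\le CN\mu^{-a},\qquad\|\mathbb E\xi'\|_\infty\le2N\varepsilon .
$$
Set each vector to zero when its squared norm exceeds $y^{1/2}N$. This changes it with probability at most $Cy^{-1/2}$. By (A.1), the expected inner product of the truncated vectors is at most $C\nu\mu^{-a}+Cy^{1/2}N^{1-a}\le Cy^{1/2}\Lambda$. Therefore
$$
\mathbb P(\langle\xi,\xi'\rangle>y\Lambda)\le Cy^{-1/2}.\tag{A.6}
$$

Applied to the coordinatewise absolute values of $Z_A-Z_A^\circ$ and $Z_B$, this bounds the sticky part of $T$. For the other part, truncate $Z_A^\circ$ and $Z_B^\circ$ in the same way and apply (A.1) to their tensor squares. The truncated inner product has second moment at most
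$$
\langle\Sigma_A,\Sigma_B\rangle_{\rm HS}+10yN^{2-a}\le C\Lambda^2+10yN^{2-a}.
$$
Chebyshev's inequality proves (ii). In case (i), we can replace $Z_A,Z_B$ by independent copies at a cost $\beta(N)$ in probability. This removes the term $10yN^{2-a}$. $\square$

**Proof of (iii).** By (ii) we may assume $\Lambda\le N^{1-a/2}$. Put
$$
r_0=\lceil N^{1/2}\rceil,\qquad \iota=\frac{a(a-1)}{2+4a}>0,\qquad k=\lceil N^{1/2+\iota}\Lambda^{1/2}\rceil .
$$
If $\Lambda=N^{2-\vartheta}$, then $k=\lceil N^{(1+a)/(1+2a)}\rceil$. In this case, and hence also for larger $\Lambda$,
$$
Nk^{-a}\le N^{2-\vartheta},\qquad N^{1-a}k\le C\Lambda^2.\tag{A.7}
$$
Furthermore $\nu\le\Lambda^{1+a/2}$, $\Lambda^{(1+a)/2}\le N^{1/2-a(a-1)/4}$ and $\iota<a(a-1)/4$. It follows that $k=o(N)$ and
$$
N\varepsilon\le1,\qquad \nu\le\Lambda N^{1/2},\qquad Nk\varepsilon\le C\Lambda,\qquad \nu+r_0\mu\le CkN^{-\iota}.\tag{A.8}
$$

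**Step 1: removal of runs.** We *retain* the time $t$ if $c_t$ is not sticky and is visited at most $4\mu$ times during $[t-r_0,t+r_0]$. Let $\chi_t$ be the indicator of this event. By (A.1), $\mathbb P(c_0=c_r)\le\varepsilon+10\alpha(r)$. If there are more than $4\mu$ visits, at least $2\mu$ of them have a lag exceeding $\mu$. Hence
$$
\mathbb P(\chi_t=0)\le C\mu^{-a}+\mu^{-1}\sum_{\mu<r\le r_0}(\varepsilon+10r^{-a})\le C\mu^{-a},\tag{A.9}
$$
where we used $r_0\varepsilon\le2N^{-1/2}\le C\mu^{1-a}$.

Define $\tilde Z_I$, $\tilde Q_I$ and $\tilde T$ as before, with $\chi_t\Phi_t$ and $\chi_te_{c_t}$ in place of $\Phi_t$ and $e_{c_t}$. The vectors $|Z_A|$, $|\tilde Z_A|$ and $|Z_A-\tilde Z_A|$ are coordinatewise bounded by $Q_A+\mathbb EQ_A$. The squared norm of this vector has mean at most $C(N+\nu)\le CN$. Two applications of (A.6) therefore give $T-\tilde T=O_{\mathbb P}(\Lambda)$.

**Step 2: almost orthogonality of blocks.** Divide $B$ from left to right, and $A$ from right to left, into *$k$-blocks* of length $k$. The last block may be shorter. Call a union $S$ of $k$-blocks *$b$-regular* if
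$$
\Big\|\sum_{I\subset S}w_I\tilde Q_I\Big\|^2\le bk\sum_Iw_I^2\qquad\text{for all real }(w_I).
$$
Subsets of $b$-regular sets are $b$-regular, and a union of two such sets is $2b$-regular. We show that, for a constant $b_0\ge1$, both $A$ and $B$ are $b_0$-regular with probability tending to one. It suffices to consider $B$.

A *tie* is an ordered pair $(t,t')$ of retained times with $c_t=c_{t'}$, where $t=t'$ is allowed. It is *near* if $|t-t'|\le8r_0$ and *far* otherwise. The row sums of the Gram matrix $(\langle\tilde Q_I,\tilde Q_{I'}\rangle)$ count ties, so it suffices to bound these counts by $Ck$.

Let $u_t$ be the number of near ties with first coordinate $t$. An interval of length $r_0$ contains at most $4\mu$ retained visits to a given cell. Thus $u_t\le C_1\mu$ for a constant $C_1$. Also $\mathbb Eu_t\le C$.

Cut each $k$-block into pieces of length $r_0$ and distribute them cyclically into $20$ classes. Let $S_j\le C_1\mu r_0$ be the sum of $u_t$ over piece $j$. Let $S_j'$ be its conditional mean given the earlier sums of the same block and class. Since $u_t$ depends only on times within $9r_0$ of $t$, (A.1) gives
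$$
\sum_j\mathbb E|S_j'-\mathbb ES_j|\le CN\mu r_0^{-a}\le Cr_0\mu=o(k),
$$
where the sum is over all pieces in $B$. Within one block and class, the exponentials of the partial sums of $(S_j-2S_j')/(C_1\mu r_0)$ form a supermartingale, because $e^x\le1+2x$ on $[0,1]$. Hence $\sum_j(S_j-2S_j')$, taken over that class, exceeds $k$ with probability at most $\exp(-N^\iota/C)$. A union bound shows that, with probability tending to one, $\sum_{t\in I}u_t\le Ck$ for all $k$-blocks $I$.

For the far ties, use nested partitions of $B$ into intervals of lengths $r=4r_0,8r_0,16r_0,\dots$, with $r\le N$. Let $F_r$ be the sum of $\langle\tilde Q_I,\tilde Q_{I'}\rangle$ over ordered pairs of $r$-intervals whose indices differ by $2$ or $3$. Every far tie is counted in some $F_r$, namely at the largest scale at which its two intervals are neither equal nor adjacent. In particular, each $r$-interval $I$ satisfies
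$$
\|\tilde Q_I\|^2\le C_1\mu r+\sum_{r'<r}F_{r'} .
$$
Let $F_r^*$ be the part of $F_r$ in which both squared norms are at most $C_1\mu r+k$. By (A.1) and (A.8),
$$
\sum_r\mathbb EF_r^*\le C\sum_r\frac Nr\{r^2\varepsilon+r^{-a}(\mu r+k)\}\le C\{\nu+N\mu r_0^{-a}+Nr_0^{-1-a}k\}=o(k).
$$
On the event $\sum_rF_r^*\le k$, induction over $r$ shows that $F_r=F_r^*$ for all $r$. On this event there are at most $k$ far ties, which completes Step 2.

**Step 3: comparison of two scales.** For a multiple $K$ of $k$, define $K$-blocks in the same way as $k$-blocks. We have $|\tilde Z_I|\le\tilde Q_I+\mathbb EQ_I$ and $N\varepsilon\le1$. Thus, for $b\ge1$, every $b$-regular subset $S$ of $A$ or of $B$ satisfies
$$
\Big\|\sum_Iw_I\tilde Z_{I\cap S}\Big\|\le2\Big(bK\sum_Iw_I^2\Big)^{1/2},\tag{A.10}
$$
where $I$ runs over the $K$-blocks.

Let $A_0\subset A$ and $B_0\subset B$ be deterministic unions of $k$-blocks. Let $\mathcal A$ consist of the $K_1$-blocks $I$ of $A$ for which $A_0\cap[\min I,\infty)$ is $b$-regular. Let $\mathcal B$ consist of the $K_2$-blocks $J$ of $B$ for which $B_0\cap(-\infty,\max J]$ is $b$-regular. Define
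$$
\Theta_b(K_1,K_2)=\sup_{A_0,B_0}\mathbb E\Big(\sum_{I\in\mathcal A}\sum_{J\in\mathcal B}\langle\tilde Z_{I\cap A_0},\tilde Z_{J\cap B_0}\rangle^2\Big)^{1/2}.
$$
This quantity is nondecreasing in $b$. We claim that, for $K_2<N$ and every multiple $K_2'$ of $K_2$,
$$
\Theta_b(K_1,K_2')\le C\big\{\Theta_{2b}(K_1,K_2)+bNK_2^{-a}(K_1/K_2)^{1/2}+\Lambda\big\}.\tag{A.11}
$$

Split $B_0$ into its parts in even and in odd $K_2$-blocks. By the triangle inequality it suffices to bound the contribution of one part, say $B_1$. For the $K_2$-blocks $J$ of that parity, put
$$
\sigma_J=\mathbf 1\{B_1\cap(-\infty,\min J)\text{ is }b\text{-regular}\},\qquad
\hat Z_J=\tilde Z_{J\cap B_1}\mathbf 1\{J\cap B_1\text{ is }b\text{-regular}\}.
$$
Let $d_J$ be a matrix with rows indexed by the $K_1$-blocks of $A$ and columns indexed by the $K_2'$-blocks of $B$. Its only nonzero column is the one containing $J$, and the entries of this column are
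$$
\sigma_J\mathbf 1\{I\in\mathcal A\}\langle\tilde Z_{I\cap A_0},\hat Z_J\rangle .
$$
The $K_2'$-blocks selected in $\Theta_b(K_1,K_2')$ form an initial segment, on which both regularity indicators equal one. So the contribution to be bounded is the Hilbert–Schmidt norm of a partial sum of the $d_J$.

We apply (A.2), conditioning $d_J$ on $\mathcal F_J^-=\sigma(Y_t:t<\min J-K_2+r_0)$. If $d_J\ne0$, then $B_1\cap(-\infty,\max J]$ is $2b$-regular. The first term in (A.2) is therefore at most $C\Theta_{2b}(K_1,K_2)$.

For the second term, choose an $\mathcal F_J^-$-measurable unit vector $(w_I)$ in the direction of $\mathbb E[d_J\mid\mathcal F_J^-]$. With $\Xi=\sigma_J\sum_{I\in\mathcal A}w_I\tilde Z_{I\cap A_0}$ and $z=\mathbb E\hat Z_J$, (A.1) and (A.10) give
$$
\mathbb E\big\|\mathbb E[d_J\mid\mathcal F_J^-]\big\|=\mathbb E\langle\Xi,\hat Z_J\rangle\le CbK_2^{-a}(K_1K_2)^{1/2}+\mathbb E\langle\Xi,z\rangle .
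$$
Here we used $K_2-2r_0\ge K_2/2$. The vector $z$ is deterministic, and $\|z\|_\infty\le2|J|\varepsilon$. For every index set $S$ we have $\mathbb E\langle Z_S,z\rangle^2\le C|S|\|z\|_\infty^2$ and, by (A.9), $\mathbb E\|Z_S-\tilde Z_S\|_1\le C|S|\mu^{-a}$. Hence
$$
\mathbb E\langle\Xi,z\rangle\le\mathbb E\Big(\sum_I\langle\tilde Z_{I\cap A_0},z\rangle^2\Big)^{1/2}\le C(N^{1/2}+N\mu^{-a})|J|\varepsilon .
$$
By (A.3) and (A.8), the sum of these bounds over $J$ is at most $C\Lambda$. This proves (A.11).

Now apply (A.11) once as stated and once with time reversed. For $K<N$ and every multiple $K'$ of $K$, we obtain
$$
\Theta_b(K',K')\le C\big\{\Theta_{4b}(K,K)+bNK^{-a}(K'/K)^{1/2}+\Lambda\big\}.\tag{A.12}
$$

**Step 4: the smallest scale and the induction.** For $k$-blocks we have
$$
|\langle\tilde Z_I,\tilde Z_J\rangle|\le\langle\tilde Q_I,\tilde Q_J\rangle+3k^2\varepsilon .
$$
Put $G_A=\sum_{I\in\mathcal A,\,I\subset A_0}\tilde Q_I\otimes\tilde Q_I$, and define $G_B$ analogously. By regularity, $\|G_A\|_{\rm op}\le bk$. Its rank is at most $2N/k$, so $\|G_A\|_{\rm HS}^2\le2b^2Nk$. Since $0\le\tilde Q_I\le Q_I^\circ$, (A.5) gives $\|\mathbb EG_A\|_{\rm HS}\le C(\Lambda+Nk\varepsilon)$. The same bounds hold for $G_B$. From (A.1), (A.7) and (A.8),
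$$
\Theta_b(k,k)^2\le2\sup_{A_0,B_0}\mathbb E\langle G_A,G_B\rangle_{\rm HS}+C(Nk\varepsilon)^2\le C\Lambda^2+Cb^2N^{1-a}k\le Cb^2\Lambda^2 .
$$

Iterate (A.12) along the scales $k,2k,4k,16k,256k,\dots$, where the ratio to $k$ is squared at every step after the first. As $a>1$, each step satisfies
$$
NK^{-a}(K'/K)^{1/2}\le2Nk^{-a}\le2\Lambda .
$$
After $O(\log\log N)$ steps we reach a scale $K\ge N$, at which $A$ and $B$ are single blocks. Thus
$$
\mathbb E\big[|\tilde T|\,\mathbf 1\{A\text{ and }B\text{ are }b_0\text{-regular}\}\big]\le\Theta_{b_0}(K,K)\le C\Lambda\log^CN .
$$
With Steps 1 and 2 this proves the first assertion. If $\Lambda\ge N^{2-\vartheta+\zeta}$, use $K'/K=\lceil N^\zeta\rceil$ at every step. The number of steps is then bounded, and no logarithm appears. $\square$

### A.2 A strongly mixing process that usually avoids repetitions

**Proposition A.2.** *Let $1<a<2$, let $\eta>0$ be sufficiently small, and let $n\ge n_0(a,\eta)$. There is a number $q\sim6\eta^2n^{-\vartheta}$ such that, for every $J\ge1$, there is a stationary process $(X_t)$ with values in $\{0,1\}^J$ and the following properties.*

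*(i) The coordinates of $X_0$ are independent Bernoulli$(q)$ variables.*

*(ii) The strong mixing coefficients satisfy $\alpha(r)\le r^{-a}$ for all $r\ge1$.*

*(iii) Conditionally on an event of probability at least $1-4\eta$, the sets $x_j=\{1\le t\le n:X_{t,j}=1\}$, $j\le J$, are independent. Under this conditional law, $\mathbb P(S\subset x_j)$ equals $q$, $\frac56q^2$, $\frac12q^3$ and $0$ for $S\subset\{1,\dots,n\}$ with $|S|=1$, $2$, $3$ and $|S|\ge4$, respectively.*

**Proof.** Put
$$
\tau=n^{-a/(1+2a)},\quad k=\lceil n\tau\rceil,\quad\theta=\eta\tau^a,\quad w=\theta k\eta/n^2,\quad q=6w,\quad\bar n=n\log^2n .
$$
Then
$$
\theta\tau=\eta(n\tau)^{-a},\qquad\theta^2\tau=\eta^2n^{-a},\qquad nq\le12\theta\tau.\tag{A.13}
$$
In this proof $C$ does not depend on $\eta$ or $J$. We call a term *negligible* if it is smaller than every negative power of $n$, uniformly in $J$.

**Step 1: a random subset of an interval.** A *burst* is a pair of integers $(d,u)$ with $k\le d<n$. It *covers* the pairs $\{i,i+d\}$ with $u\le i<u+k$. Let the bursts be active independently, each with probability $\eta/n^2$. For $i\ne t$ define
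$$
W_{it}=\theta\,\#\{\text{active bursts covering }\{i,t\}\}-w\,\mathbf 1\{|t-i|<n\}.
$$
Then $W_{it}\ge-q/6$, and $\mathbb EW_{it}=0$ whenever $|t-i|\ge k$.

Let $\mathcal I$ be an interval of length at most $\bar n$. Let $\Omega$ be the event that at most $\log^3n$ active bursts cover some pair in $\mathcal I$. The number of such bursts is binomial with mean at most $2\log^2n$, so $\mathbb P(\Omega^c)$ is negligible. On $\Omega$ we have $\sum_{t\in\mathcal I}|W_{it}|\le3\theta\log^3n$ for every $i\in\mathcal I$. For $S\subset\mathcal I$ put
$$
\varrho(S)=q^{|S|}\Big(1+q^{-1}\sum_{\{i,t\}\subset S}W_{it}\Big)\mathbf 1\{|S|\le3\}.
$$
For $|S|\le3$ we have $\varrho(S)\ge q^{|S|}/2$. Consequently, on $\Omega$,
$$
\sum_{t\in\mathcal I\setminus S}\varrho(S\cup\{t\})\le(\bar nq+12\theta\log^3n)\,\varrho(S)=o(1)\,\varrho(S).\tag{A.14}
$$
It follows that
$$
\pi_{\mathcal I}(x):=\sum_{x\subset S\subset\mathcal I}(-1)^{|S\setminus x|}\varrho(S)=(1+o(1))\varrho(x)\ge0 .
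$$
By Möbius inversion, $\pi_{\mathcal I}$ is the law of a random set $x$ with $\mathbb P(S\subset x)=\varrho(S)$. Its restriction to a subinterval $P$ is $\pi_P$, which depends only on the bursts covering pairs in $P$.

**Step 2: the process.** Cut each edge $\{t,t+1\}$ of $\mathbb Z$ independently with probability $\eta/n$. Treat the resulting segments independently, each with its own bursts. If a segment $\mathcal I$ has length at most $\bar n$ and $\Omega$ occurs, draw $J$ independent sets from $\pi_{\mathcal I}$ and use their indicators as the coordinates of $X$ on $\mathcal I$. All $J$ sets use the same bursts. Otherwise fill the segment with independent Bernoulli$(q)$ variables.

This process is stationary and satisfies (i). The probability of a cut inside $\{1,\dots,n\}$ is at most $\eta$. The probability that an active burst covers a pair in this set is at most $2\eta$. Outside these two events and a negligible one, $W_{it}=-q/6$ for all pairs in $\{1,\dots,n\}$. This proves (iii).

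**Step 3: reduction of (ii) to one segment.** Fix $E_1\in\sigma(X_t:t\le0)$ and $E_2\in\sigma(X_t:t\ge r)$. The events
$$
E_1\cap\{\text{the first half of }[0,r]\text{ has a cut}\},\qquad E_2\cap\{\text{the second half of }[0,r]\text{ has a cut}\}
$$
are independent. So $\alpha(r)\le Ce^{-\eta r/(3n)}$, which proves (ii) for $r>n^2$.

Let $r\le n^2$. Let $P$ be the part of the segment of $0$ in $(-\infty,0]$, and let $F$ be the part of the segment of $r$ in $[r,\infty)$. Condition on the following three independent objects:

- $P$, together with the process to the left of $P$;
- $F$, together with the process to the right of $F$;
- the cuts between $0$ and $r$.

Except with negligible probability, the segments of $0$ and $r$ have length at most $\bar n$. The indicators of $E_1$ and $E_2$ are now functions $\Psi_1$ and $\Psi_2$ of the process on $P$ and on $F$.

The integral of $\Psi_1$ under $\pi_P^{\otimes J}$ depends only on the bursts covering pairs in $P$. Set it to zero if more than $\log^3n$ of them are active or if $|P|>\bar n$, and let $m_1$ be its mean over the bursts. Define $m_2$ analogously. Since $d\ge k$, no burst covers both a pair in $P$ and a pair in $F$. Thus, up to negligible terms, the conditional probabilities of $E_1$, $E_2$ and $E_1\cap E_2$ are
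$$
m_1,\qquad m_2,\qquad m_1m_2+\mathbf 1\{\text{no cut in }[0,r]\}\,\mathcal C,
$$
where $\mathcal C=\mathbb E[\mathbf 1_\Omega\operatorname{Cov}(\Psi_1,\Psi_2\mid\text{bursts})]$. The variables $m_1$ and $m_2$ are independent, because they are functions of the first and the second object, respectively. We shall prove
$$
|\mathcal C|\le C\theta^2\tau+C\theta\tau\,\mathbf 1\{r<k\}.\tag{A.15}
$$
By (A.13), this gives $\alpha(r)\le C\eta r^{-a}$ for $r<k$. For $k\le r\le n^2$ it gives, up to a negligible term,
$$
\alpha(r)\le C\eta^2n^{-a}e^{-\eta r/n}\le C\eta^{2-a}r^{-a}.
$$
Hence (ii) follows for small $\eta$.

**Step 4: one coordinate.** Fix bursts in $\Omega$, and let $x\sim\pi_{\mathcal I}$. Let $\mathsf T$ be the operator between the mean-zero subspaces of $L^2(\pi_F)$ and $L^2(\pi_P)$ defined by
$$
\langle\varphi,\mathsf T\psi\rangle=\operatorname{Cov}\big(\varphi(x\cap P),\psi(x\cap F)\big).
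$$
Write $\varphi(x)=\sum_{S\subset x}\hat\varphi(S)$, where $\hat\varphi(S)=\sum_{x\subset S}(-1)^{|S\setminus x|}\varphi(x)$. By (A.14),
$$
\sum_S\varrho(S)\hat\varphi(S)^2\le9\|\varphi\|^2.\tag{A.16}
$$
With the sum taken over nonempty $S\subset P$ and $S'\subset F$,
$$
\langle\varphi,\mathsf T\psi\rangle=\sum_{S,S'}\{\varrho(S\cup S')-\varrho(S)\varrho(S')\}\hat\varphi(S)\hat\psi(S').
$$

Let $\mathsf T_0$ collect the terms with $|S|+|S'|\ge4$. In these terms $\varrho(S\cup S')=0$, so $\mathsf T_0$ depends only on $\pi_P$ and $\pi_F$. The positive $W_{it}$, $i<t$, sum to at most $\theta k\log^3n$. With (A.13) this gives
$$
\sum_{|S|=j}\varrho(S)\le C(\theta\tau\log^2n)^j,\qquad j=1,2,3 .
$$
By the Cauchy–Schwarz inequality and (A.16), $\|\mathsf T_0\|\le C\theta^2\tau^2\log^4n=o(\theta^2\tau)$.

For $|S|+|S'|\le3$, the expression in braces equals $q^{|S|+|S'|-1}\sum_{i\in S,\,t\in S'}W_{it}$. Define
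$$
(\mathsf A_1\varphi)_i=q^{1/2}\hat\varphi(\{i\}),\qquad(\mathsf A_2\varphi)_i=q^{3/2}\sum_{i'\in P\setminus\{i\}}\hat\varphi(\{i,i'\}),
$$
and define $\mathsf B_1,\mathsf B_2$ analogously on $F$. By (A.16) and $\bar nq\le1$, these maps into $\mathbb R^P$ and $\mathbb R^F$ have norm at most $C$. With $W=(W_{it})_{i\in P,\,t\in F}$ we obtain
$$
\mathsf T=\mathsf T_0+\mathsf A_1^*W\mathsf B_1+\mathsf A_2^*W\mathsf B_1+\mathsf A_1^*W\mathsf B_2,\qquad\|\mathsf T\|\le C\theta\log^3n.\tag{A.17}
$$

**Step 5: all coordinates.** We use the expansion behind the tensorization of maximal correlation (Witsenhausen, 1975), a standard tool for constructing mixing processes (Bradley, 2007). Here we must average over the bursts before taking norms.

Let $\mathcal G$ be generated by the bursts that cover a pair in $P$ or a pair in $F$. For $\mathcal J\subset\{1,\dots,J\}$, let $\Psi_{1,\mathcal J}$ and $\Psi_{2,\mathcal J}$ be the Hoeffding components of $\Psi_1$ and $\Psi_2$ under $\pi_P^{\otimes J}$ and $\pi_F^{\otimes J}$. These components are $\mathcal G$-measurable, as are $\mathsf T_0$, $\mathsf A_l$ and $\mathsf B_l$. Moreover,
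$$
\operatorname{Cov}(\Psi_1,\Psi_2\mid\text{bursts})=\sum_{\mathcal J\ne\emptyset}\langle\Psi_{1,\mathcal J},\mathsf T^{\otimes|\mathcal J|}\Psi_{2,\mathcal J}\rangle,\qquad\sum_{\mathcal J}\|\Psi_{1,\mathcal J}\|\|\Psi_{2,\mathcal J}\|\le1 .
$$
Therefore $|\mathcal C|\le\mathbb E\sup_{j\ge1}\|\mathbb E[\mathbf 1_\Omega\mathsf T^{\otimes j}\mid\mathcal G]\|$. For $j\ge3$ the norm is at most $C\theta^3\log^9n$, which is $o(\theta^2\tau)$ because $a>1$. Hence (A.17) gives
$$
|\mathcal C|\le C\,\mathbb E\big\|\mathbb E[\mathbf 1_\Omega W\mid\mathcal G]\big\|+C\,\mathbb E\big\|\mathbb E[\mathbf 1_\Omega W\otimes W\mid\mathcal G]\big\|+o(\theta^2\tau).\tag{A.18}
$$

Write $W=W'+W''$, where $W''$ is the centred contribution of the bursts not used in $\mathcal G$. Then $W''$ is independent of $\mathcal G$, and $W'$ is $\mathcal G$-measurable. On $\Omega$ both have norm at most one.

If $r\ge k$, no burst used in $\mathcal G$ covers a pair in $P\times F$, and all such pairs have lag at least $k$. Thus $W'=0$. If $r<k$, at most $2kn$ of these bursts cover a pair in $P\times F$. Each active one contributes $\theta$ times a partial permutation matrix. The remaining part of $W'$ has entries in $[-w,0]$, with at most $n$ nonzero entries in each row and column. So
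$$
\mathbb E\|W'\|\le3nw\,\mathbf 1\{r<k\}\le C\theta\tau\,\mathbf 1\{r<k\}.
$$
This bounds all terms of (A.18) that contain $W'$.

Since $\mathbb EW''=0$ and $\|W''\|\le n^2$, the term $\mathbb E\|\mathbb E[\mathbf 1_\Omega W''\mid\mathcal G]\|$ is at most $n^2\mathbb P(\Omega^c)$, which is negligible.

Finally, each absolute row or column sum of $W''$ is at most $\theta(\Upsilon+2\tau)$, where $\Upsilon$ is binomial with mean at most $2\tau$. Its second moment is at most $C\theta^2\tau$. Hence all row and column sums of $\mathbb E[|W''|\otimes|W''|]$, with entrywise absolute values, are at most $C\theta^2\tau$. This matrix dominates $\mathbb E[\mathbf 1_\Omega W''\otimes W''\mid\mathcal G]$ entrywise. Schur's test bounds the norm of the latter by $C\theta^2\tau$, and (A.15) follows. $\square$

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 3.1

Let $\Pi$ be the projection with kernel $K_hL_h$. It commutes with $f\mapsto\bar f$, because the piecewise polynomials on the sphere include the constants. Put $g=f-\bar f$ and $g_h=\Pi g$. Then $\mathbb EH_h(y,Y_0)=g_h(y)$. Piecewise polynomial approximation in Sobolev spaces (Dupont and Scott, 1980) gives $\|f-\Pi f\|_2\le Ch^s\|f\|_{H^s}$. Thus
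$$
0\le\mathcal M^2-\|g_h\|_2^2=\|g-g_h\|_2^2\le Ch^{2s}.
$$
For disjoint intervals $A,B$ of length $N$, the Hoeffding decomposition reads
$$
\hat H(A,B)=\|g_h\|_2^2+\frac1N\sum_{t\in A\cup B}\{g_h(Y_t)-\mathbb Eg_h(Y_t)\}+\mathcal R(A,B).\tag{B.1}
$$

On each product cell, the range of $\Pi$ has an orthonormal basis of fixed size whose elements are bounded by $Ch^{-p/2}$. In particular $\|g_h\|_\infty\le C$, and the linear term is $O_{\mathbb P}(N^{-1/2})$ by (A.1).

The product cells have probability at most $Ch^p$. The kernel $K_h/\omega_{p-1}$ has the same structure, with shells as cells and $h$ in place of $h^p$. Hence $\mathcal R(A,B)$ is a linear combination, with bounded coefficients, of a fixed number of variables $T/\nu$ from Proposition A.1. Here $\nu\asymp N^2h^p$ or $\nu\asymp N^2h$.

In either case $\nu\gtrsim r_n^{p/(2s)-2\kappa}$. The inequality $\kappa\ge\kappa_\beta$ gives $\lambda(\nu)\le C\nu r_n$, with an additional factor $\log n$ if $a=2$. The inequality $\kappa\ge\kappa_*$ gives $N^{2-\vartheta}\le C\nu r_n$, with a polynomial margin if $\kappa>\kappa_*$.

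Apply Proposition A.1 with $\Lambda=C\nu r_n$, multiplied by $\log n$ if $a=2$. Use part (i) for $\mathcal P_\beta$, part (ii) for $\mathcal P_\alpha$ with $a\ge2$, and part (iii) for $\mathcal P_\alpha$ with $a<2$. $\square$

### B.2 Proof of Theorem 3.2

Let $f_0$ be the baseline, and let $\eta$ be small. We construct a law in $\mathcal P$ with marginal $f_0$, and a prior which, with probability tending to one, selects a law in $\mathcal P$ with $\mathcal M^2\ge\Delta+cr_n$. It suffices to show that the two resulting distributions of the sample are within $C\eta+o(1)$ in total variation.

**Case 1: $\kappa=2$.** Put $g_0=f_0-\bar f_0$. Compare independent samples from $f_0$ and from $f_0\{1+\eta n^{-1/2}(g_0-\Delta)\}$. Their $\chi^2$-divergence is at most $C\eta^2$. The values of $\mathcal M^2$ differ by
$$
2\eta n^{-1/2}\operatorname{Var}_{f_0}(g_0)+O(1/n).
$$
The variance is positive, because $g_0$ has mean $\Delta>0$ and vanishes on $[1,2]\times\mathbb S^{p-1}$.

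For the remaining cases put $D=\lceil r_n^{-p/(2s)}\rceil$. In the part of $[1,2]\times\mathbb S^{p-1}$ over one face, choose $D$ disjoint congruent coordinate cubes of volume of order $1/D$. Rescaling a fixed smooth bump and dividing by the Jacobian gives probability densities $b_1,\dots,b_D$ on these cubes. They satisfy $b_l\le CD$ and $\|b_l\|_2^2\asymp D$.

Let $\delta$ be a linear combination of the $b_l$. Scaling, and interpolation between integer orders, give
$$
\|\delta\|_{H^s}\le CD^{s/p}\|\delta\|_2\le Cr_n^{-1/2}\|\delta\|_2.\tag{B.2}
$$
Since $\delta$ is supported over one face, $\|\bar\delta\|_2^2\le\|\delta\|_2^2/(2p)$. Since $f_0-\bar f_0$ vanishes on the shell, we have for every $\gamma$
$$
\mathcal M^2(\gamma f_0+\delta)=\gamma^2\Delta+\|\delta-\bar\delta\|_2^2\ge\gamma^2\Delta+\tfrac34\|\delta\|_2^2.\tag{B.3}
$$

**Case 2: $\kappa=\kappa_\beta>2$.** We combine the random signs of Ingster (1987) with long holding times, as in the examples of Doukhan et al. (1994). For independent uniform signs $\xi_l$, let
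$$
f_\xi=f_0+\frac\rho D\sum_{l=1}^m\xi_l(b_{2l}-b_{2l-1}).
$$
Let $E$ be the union of the first $2m$ cubes. Its probability $v\asymp m/D$ is at most $1/2$ and does not depend on $\xi$. Choose
$$
(m,\rho,\ell)=\begin{cases}(\lfloor D/2\rfloor,\ \eta r_n^{1/2},\ 1),&a\ge2,\\ (\lceil r_nD\rceil,\ \eta,\ \lfloor(2v)^{-1/a}\rfloor),&a<2.\end{cases}
$$
Since $\kappa_\beta>2$ implies $p>2s$, we have $r_nD\to\infty$. In both cases $\|f_\xi-f_0\|_2^2\asymp\eta^2r_n$. By (B.2) and (B.3), $f_\xi$ is an admissible density with $\mathcal M^2\ge\Delta+cr_n$.

Define $v'\le2v/\ell$ by $1-(1-v')^\ell=v$. Rescale $f_\xi$ on $E$ and on $E^c$ to obtain a density $f'_\xi$ that gives $E$ the mass $v'$. Let $(Y_t')$ be independent with density $f'_\xi$. Let $Y_t$ be the most recent of $Y'_{t-\ell+1},\dots,Y_t'$ that lies in $E$, and put $Y_t=Y_t'$ if there is none. The same construction applies to $f_0$.

The process $(Y_t)$ has marginal $f_\xi$, and $\beta(r)=0$ for $r\ge\ell$. Ignoring the variables $Y_t'$ with $t\le0$ changes $(Y_t)_{t\ge1}$ with probability at most $v$. Hence $\beta(r)\le2v\le r^{-a}$ for $r<\ell$, and the law belongs to $\mathcal P_\beta$.

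The sample is a fixed function of at most $2n$ of the $Y_t'$. Moreover,
$$
\int\frac{f'_\xi f'_{\xi'}}{f'_0}=1+\sum_{l=1}^m\xi_l\xi_l'\delta_l,\qquad0\le\delta_l\le\frac{C\rho^2}{\ell D}.
$$
The $\chi^2$-divergence of the mixture therefore satisfies
$$
1+\chi^2\le\exp\Big(2n^2\sum_l\delta_l^2\Big)\le\exp\Big(\frac{Cn^2m\rho^4}{\ell^2D^2}\Big)\le e^{C\eta^4},
$$
where the last step uses $n=r_n^{-\kappa_\beta}$. This completes Case 2.

**Case 3: $\mathcal P=\mathcal P_\alpha$ and $\kappa=\kappa_*>\kappa_\beta$.** Here $a<2$. Take $q$ from Proposition A.2. For a small constant $c_0$ depending only on $f_0$ and the class, put
$$
M=\lfloor c_0/(Dq)\rfloor,\qquad J=DM .
$$
By the definition of $\kappa_*$, we have $1/M\asymp\eta^2r_n$. Divide the $J$ coordinates of $(X_t)$ into $D$ groups of size $M$.

Let $\xi_1,\dots,\xi_J$ be independent uniform signs. Given $\xi$, keep each entry $X_{t,j}=1$ independently with probability $(1+\xi_j/\sqrt5)/2$. If exactly one entry is kept at time $t$, and it belongs to group $l$, draw $Y_t$ from $b_l$. Otherwise draw $Y_t$ from
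$$
b_0=\frac{f_0-p_0\sum_lb_l}{1-Dp_0},\qquad p_0=M\frac q2\Big(1-\frac q2\Big)^{J-1}.
$$
For small $c_0$ this is a density, because $Dp_0\asymp c_0$. The randomizations are independent over time. So for each fixed $\xi$, the process $(Y_t)$ is stationary and satisfies $\alpha(r)\le r^{-a}$.

We first identify its marginal. Let $\bar\xi_l$ be the mean sign in group $l$. By Chebyshev's inequality, with probability tending to one,
$$
\Big|\sum_j\xi_j\Big|\le J^{2/3},\qquad\frac12\le\frac MD\sum_l\bar\xi_l^2\le2 .
$$
By Proposition A.2(i), the probability of drawing from $b_l$ is then
$$
p_l=p_0\big(1+\bar\xi_l/\sqrt5\big)\big(1+O(q^{1/3})\big).
$$
Since $\vartheta>5/3$, we have $q^{1/3}=o(n^{-1/2})=o(r_n)$. The marginal density is $\gamma f_0+\delta$, where
$$
\gamma=\frac{1-\sum_lp_l}{1-Dp_0}=1+o(r_n),\qquad\delta=\sum_l(p_l-\gamma p_0)b_l .
$$
Here $\|\delta\|_\infty\le Cc_0$ and $\|\delta\|_2^2\asymp1/M\asymp\eta^2r_n$. By (B.2) and (B.3), the law belongs to $\mathcal P_\alpha$ and has $\mathcal M^2\ge\Delta+cr_n$.

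Now average over $\xi$ and condition on the event in Proposition A.2(iii). The $J$ sets of kept times in $\{1,\dots,n\}$ are independent. We have
$$
\mathbb E\big(1+\xi_j/\sqrt5\big)=1,\qquad\tfrac56\,\mathbb E\big(1+\xi_j/\sqrt5\big)^2=1,\qquad\tfrac12\,\mathbb E\big(1+\xi_j/\sqrt5\big)^3<1 .
$$
So each of these sets contains a given $S$ with probability exactly $(q/2)^{|S|}$ if $|S|\le2$, and with at most this probability otherwise. By inclusion–exclusion, its law is within
$$
\sum_{j\ge3}\binom nj2^j(q/2)^j\le C(nq)^3
$$
of the law of $n$ independent Bernoulli$(q/2)$ trials. The total error over all coordinates is at most $CJ(nq)^3\le Cn^{3-2\vartheta}\to0$.

Applied to independent Bernoulli$(q/2)$ entries, the rule for drawing $Y_t$ gives an independent sample from $f_0$. The mixture is therefore within $4\eta+o(1)$ of $f_0^{\otimes n}$, which completes Case 3.

The assertion about estimators follows by applying the testing bound to $\psi_n=\mathbf 1\{\tilde{\mathcal M}_n^2\ge\Delta+cr_n/2\}$. $\square$

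### B.3 Proof of Corollary 4.1

Put $N=\lfloor n/m\rfloor$, and apply (B.1) to each pair of nonadjacent blocks. The bias is $o(n^{-1/2})$. Proposition A.1(ii) with $y=\log^5n$ and a union bound give, with $\nu=N^2h^p$,
$$
\max_{|l-l'|\ge2}|\mathcal R(B_l,B_{l'})|=O_{\mathbb P}\Big(\frac{\lambda(\nu)\vee N^{1-a/2}}\nu\log^5n\Big)=o_{\mathbb P}(n^{-1/2}).
$$
The last step uses the assumption on $p$.

In the linear part of $\hat{\mathcal M}^2_{n,j}$, the block means have weights $2/j+O(j^{-3})$, except for the two end blocks, which have weights $2/j+O(j^{-2})$. Also, for $n'\le n$,
$$
\operatorname{Var}\Big(\sum_{t=1}^{n'}(g_h-g)(Y_t)\Big)\le Cn\sum_{r\ge0}\min\{\alpha(r),h^{2s}\}=o(n).
$$
It follows that
$$
\frac jm\sqrt n\,(\hat{\mathcal M}^2_{n,j}-\mathcal M^2)=\frac2{\sqrt n}\sum_{t=1}^{jN}\{g(Y_t)-\mathcal M^2\}+\delta_{n,j},\qquad|\delta_{n,m}|+\frac1m\sum_{j=3}^m|\delta_{n,j}|=o_{\mathbb P}(1).
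$$
A bounded stationary sequence with summable strong mixing coefficients satisfies Donsker's invariance principle (Doukhan et al., 1994). The assertion follows from the continuous mapping theorem. $\square$

## References

Ahmad, I. A. (1979). Strong consistency of density estimation by orthogonal series methods for dependent variables with applications. *Ann. Inst. Statist. Math.* 31.

Bai, L. and Dette, H. (2025). Measuring deviations from spherical symmetry. arXiv:2510.18598.

Baringhaus, L. (1991). Testing for spherical symmetry of a multivariate distribution. *Ann. Statist.* 19.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*. Kendrick Press.

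Davis, B. (1970). On the integrability of the martingale square function. *Israel J. Math.* 8.

Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.

Ghoshal, D. and Shao, X. (2026). Resampling-free inference for time series via RKHS embedding. arXiv:2601.13468.

Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* 14.

Henze, N., Hlávka, Z. and Meintanis, S. G. (2014). Testing for spherical symmetry via the empirical characteristic function. *Statistics* 48.

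Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.

Källberg, D., Leonenko, N. and Seleznjev, O. (2014). Statistical estimation of quadratic Rényi entropy for a stationary $m$-dependent sequence. *J. Nonparametr. Stat.* 26.

Källberg, D. and Seleznjev, O. (2013). Estimation of quadratic density functionals under $m$-dependence. arXiv:1309.5003.

Kallenberg, O. and Sztencel, R. (1991). Some dimension-free features of vector-valued martingales. *Probab. Theory Related Fields* 88.

Koltchinskii, V. I. and Li, L. (1998). Testing for spherical symmetry of a multivariate distribution. *J. Multivariate Anal.* 65.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* 24.

Sang, H., Sang, Y. and Xu, F. (2018). Kernel entropy estimation for linear processes. *J. Time Series Anal.* 39.

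Shao, X. (2015). Self-normalization for time series: a review of recent developments. *J. Amer. Statist. Assoc.* 110.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.
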